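# A Zero–One Law for Redistribution Mechanisms with Heterogeneous Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed set of $p$ heterogeneous objects is to be allocated among $n$ agents by a feasible, individually rational Groves mechanism. The redistribution index is the fraction of the Clarke revenue that is returned to the agents in the worst case. The optimal index is known to approach one as $n$ grows under gross substitutes, and to be zero for unrestricted valuations. We determine its limit for every common domain of monotone valuations that contains the zero valuation and at least one other. Either the optimal index is $O(1/n)$, or it falls short of one by $2^{-n}$ up to polynomial factors. The second case occurs exactly when adding agents can lower the Clarke revenue by at most a bounded factor. For domains that contain all single object valuations, we show that this is equivalent to a simple condition on individual valuations, which allows complementarities. For submodular valuations, the optimal index is non-zero exactly when $n\ge p+2$. For $p\ge2$ and large $n$, the fraction lost is then $n^{\Theta(p\log p)}2^{-n}$, compared with $\Theta(n^p2^{-n})$ under unit demand. For XOS valuations with $n,p\ge3$, the index is zero.

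## 1. Introduction

Suppose that a group of $n$ agents has to share $p$ objects, and that there is no seller to receive payments. Clarke's mechanism finds the efficient allocation in dominant strategies, but the money it collects is lost to the group. In general, no Groves mechanism returns all of it (Green & Laffont, 1979). A *redistribution mechanism* returns part of it through rebates that depend only on the bids of the other agents. It should meet three requirements.

1. Feasibility: the rebates never exceed the Clarke revenue.
2. Individual rationality: no agent has negative utility.
3. A large *redistribution index*, which is the fraction of the revenue returned in the worst case.

For identical objects and unit demand, the optimal index approaches one exponentially fast as $n$ grows. Gujar and Narahari (2011) asked how much of this survives when the objects differ. The positive answers for heterogeneous objects have assumed gross substitutes, under which an extra agent never lowers the revenue. That property already fails for submodular valuations, and for unrestricted valuations the index is zero.

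In this paper we ask which valuation domains allow the revenue to be redistributed, and we answer the question for large $n$. The boundary lies well beyond gross substitutes. Moreover, there is no intermediate case: in the limit, a domain allows either all of the revenue to be returned or none of it.

### 1.1 Relevant Work

Early rebate functions are due to Bailey (1997) and Cavallo (2006). Moulin (2009) and Guo and Conitzer (2009) found the worst case optimal (WCO) mechanism for identical objects. Guo and Conitzer allowed multi-unit demand with non-increasing marginal values, and showed that the index is zero without that restriction.

For heterogeneous objects with unit demand, Gujar and Narahari (2011) ruled out linear rebates and proposed the mechanism HETERO. They conjectured that it has the same index as WCO. Guo (2012) proved this and conjectured the same under gross substitutes, where he had shown that the index tends to one (Guo, 2011). More recently, Guo (2026) proved an asymptotic result for the public project problem, with a welfare objective and without individual rationality.

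Among domains containing the additive valuations, only those within gross substitutes have revenue that is monotone in the set of agents (Ausubel & Milgrom, 2002). The next two classes in the hierarchy of Lehmann, Lehmann, and Nisan (2006) are the submodular and the XOS valuations. We know of no earlier proof that the submodular domain has a non-zero index for general $p$.

Several of our tools have precedents. Our rebates have the general form of HETERO, with new weights obtained from Owen's (1972) multilinear extension. Our lower bounds start from the classical alternating sum test for budget balance (Walker, 1980). The quantity $p\log p$ also arises when counting the houses that can appear in Pareto optimal matchings. There the upper bound is due to Asinowski, Keszegh, and Miltzow (2016), and a recursive lower bound to Henze, Jaume, and Keszegh (2013). These results suggested our Lemmas 4 and 7, which need separate proofs.

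### 1.2 Contributions and Outline

All agents draw their valuations from a common domain of monotone valuations, which contains the zero valuation and at least one other. Asymptotic statements are for a fixed domain as $n\to\infty$.

- We prove a zero–one law (Theorem 4). If adding agents can lower the revenue by an unbounded factor, the optimal index is $O(1/n)$. Otherwise an explicit mechanism loses only a fraction $n^{O(1)}2^{-n}$, and this is optimal up to the polynomial factor.
- For domains containing all single object valuations, we reduce the law to a test on one valuation at a time (Theorem 5). The index tends to one exactly when, at every bundle, some single extra object supplies a fixed fraction of the value that the agent still lacks.
- For submodular valuations, the index is non-zero exactly when $n\ge p+2$, and for $p\ge 2$ the optimal loss is $n^{\Theta(p\log p)}2^{-n}$ (Theorem 6). So almost all the revenue can be returned, although for large $p$ identical objects are no longer the worst case.
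- For XOS valuations with $n,p\ge3$, the index is zero (Corollary 1).

Section 2 sets up the model. Section 3 proves the impossibility result. Section 4 constructs the mechanism and completes the zero–one law. Section 5 gives the test on valuations, Section 6 treats submodular valuations, and Section 7 concludes. Three combinatorial lemmas are proved in Appendix A.

## 2. Preliminaries and Notation

### 2.1 The Model and Notation

Let $M$ be the set of $p$ objects. A *valuation* is a monotone function $v:2^M\to\mathbb R_+$ with $v(\emptyset)=0$. A *domain* $\mathcal D$ is a set of valuations that contains the zero valuation and at least one other. A *profile* is a finite set of agents, each with a valuation in $\mathcal D$. An *allocation* gives the agents disjoint bundles $X_i$. Its *winners* are the at most $p$ agents with non-empty bundles.

| Symbol | Meaning |
|---|---|
| $N$ | A profile of $n\ge2$ agents |
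| $S,T$ | Profiles of any size |
| $v(a\mid X)$ | The marginal value $v(X+a)-v(X)$ |
| $W(S)$ | The value of an efficient allocation for $S$ |
| $t_i(S)$ | The Clarke payment $W(S-i)-W(S)+v_i(X_i)$, with $X$ efficient |
| $t(S)$ | The Clarke revenue $\sum_{i\in S}t_i(S)$ |
| $Q$ | $p(p+1)$ |

Table 1: Notation

Clarke payments are non-negative, only winners pay, and
$$t(S)=W(S)-\sum_{i\in S}\bigl(W(S)-W(S-i)\bigr).\tag{1}$$
Thus $t(S)\le W(S)$, and $t(S)=0$ if $|S|\le1$. Adding agents with the zero valuation changes neither $W$ nor $t$.

A valuation is *submodular* if $v(a\mid X)$ is non-increasing in $X$, and *XOS* if it is a maximum of additive valuations. A *single object valuation* equals some $z\ge0$ on the bundles containing a given object, and zero on all others.

### 2.2 Important Definitions

**Definition 1 (Redistribution Mechanism)** *A redistribution mechanism allocates efficiently and charges agent $i$ the amount $t_i(N)-r_i(N-i)$. It is feasible if $\sum_i r_i(N-i)\le t(N)$ for every $N$.*

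These are the Groves mechanisms, so they are dominant strategy incentive compatible. On convex domains, such as the submodular one, no other efficient mechanism has that property (Holmström, 1979).

Clarke's mechanism gives every agent non-negative utility, and gives zero utility to an agent with the zero valuation. Hence individual rationality is equivalent to $r_i\ge0$.

**Definition 2 (Redistribution Index)** *The index of a feasible, individually rational redistribution mechanism is the largest $e\in[0,1]$ such that $\sum_i r_i(N-i)\ge e\,t(N)$ for every $N$. We write $e_n=e_n(\mathcal D)$ for the supremum over all such mechanisms, anonymous or not.*

**Definition 3 (Approximate Revenue Monotonicity)** *Let $\kappa=\kappa(\mathcal D)$ be the least number $\kappa\ge1$ such that $t(T)\le\kappa\,t(S)$ for all profiles $T\subseteq S$. If there is none, $\kappa=\infty$. Revenue is approximately monotone if $\kappa<\infty$.*

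### 2.3 Optimal Worst Case Redistribution under Unit Demand

Our benchmark is the unit demand domain with $n>p$. For both identical and heterogeneous objects (Moulin, 2009; Guo & Conitzer, 2009; Guo, 2012),
$$1-e_n=\frac{\binom{n-1}{p}}{\sum_{j=p}^{n-1}\binom{n-1}{j}}=\Theta(n^p2^{-n}).\tag{2}$$
We use this result only for comparison.

## 3. Impossibility when Revenue is not Approximately Monotone

We need two lemmas. The first is the analogue, for general valuations, of Lemma 2 of Gujar and Narahari (2011). It is proved in Appendix A.1.

**Lemma 1** *Every profile $S$ has a subset $C(S)$ of at most $Q$ agents such that $t(T)=t(S)$ whenever $C(S)\subseteq T\subseteq S$.*

**Lemma 2** *Let $T$ be a profile of $s<n$ agents and let $j$ be an additional agent. Then*
$$e_n\,t(T)\le(n-s)\,t(T+j)+\frac1{n-s+1}\sum_{i\in T}t(T-i).$$

**Proof:** Averaging a mechanism over all relabellings of the agents preserves feasibility and individual rationality, and does not lower the index. So we may assume that all agents share one symmetric rebate function. Write $r(U)$ for the rebate when the other reports are $U$, padded with zero valuations.

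At the padded profile $T+j$, agent $j$ receives $r(T)$ and no rebate is negative. So $r(T)\le t(T+j)$. At the padded profile $T-i$, each of the $n-s+1$ padding agents receives $r(T-i)$. So $r(T-i)\le t(T-i)/(n-s+1)$. The total rebate at the padded profile $T$ is $(n-s)r(T)+\sum_{i\in T}r(T-i)$, which gives the claim. □

**Theorem 1** *If $\kappa(\mathcal D)=\infty$, then $e_n(\mathcal D)=O(1/n)$.*

**Proof:** Let $\kappa_s\ge1$ be the least constant such that $t(T)\le\kappa_s\,t(T+j)$ for every $T$ with $|T|\le s$ and every additional agent $j$. Set $\kappa_s=\infty$ if there is none. Note that $\kappa_1=1$.

Given $T\subseteq S$, put $S'=C(S)\cup C(T)$ and $T'=S'\cap T$. Lemma 1 gives $t(S')=t(S)$ and $t(T')=t(T)$. Also $|S'|\le2Q$ and $|S'\setminus T'|\le Q$. Hence $\kappa\le(\kappa_{2Q})^Q$, and there is a least $s\ge2$ with $\kappa_s=\infty$.

For every $\eta>0$ there are then $T$ and $j$ with $|T|=s$ and $t(T+j)<\eta\,t(T)$. Since $t(T-i)\le\kappa_{s-1}t(T)$, Lemma 2 gives, for $n>s$,
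$$e_n\le(n-s)\eta+\frac{s\,\kappa_{s-1}}{n-s+1}.$$
Let $\eta\to0$. □

**Corollary 1** *For the domain of XOS valuations on $p\ge3$ objects, $e_n=0$ for every $n\ge3$.*

**Proof:** Let $v(X)=\max\{|X\cap\{1,2\}|,\,|X\cap\{3\}|\}$. Let $u_1,u_2$ be the single object valuations of value $3$ for objects $1$ and $2$. For $T=\{v,u_1\}$ we have $t(T)=1$ and $t(T+u_2)=0$. One agent alone pays nothing, so Lemma 2 gives $e_n=0$. □

## 4. A Redistribution Mechanism when Revenue is Approximately Monotone

We now assume $\kappa<\infty$. Theorems 2 and 3 remain true, with the same proofs, if $\kappa$ is replaced by any finite upper bound on it.

### 4.1 The Proposed Mechanism

For a profile $S$, define the polynomial
$$P_S(y)=\sum_{T\subseteq S}t(T)\,(1+y)^{|T|}(-y)^{|S|-|T|}.$$
For $-1\le y\le0$, this is the expected revenue when each agent is absent independently with probability $-y$. We evaluate it at positive $y$, which amounts to extrapolating the revenue to a larger market.

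The mechanism has a parameter $\xi\in(0,1]$. It allocates efficiently, collects the Clarke payments, and gives agent $i$ the rebate $\rho_\xi(N-i)$, where
$$\rho_\xi(S)=\int_0^\xi\frac{P_S(y)}{(1+y)^{n+1}}\,dy.\tag{3}$$
The rebate is deterministic and anonymous. As in HETERO, it is a weighted sum of the revenues obtained when $i$ and some other agents are removed.

**Lemma 3** *For every $N$,*
$$t(N)-\sum_{i\in N}\rho_\xi(N-i)=(1+\xi)^{-n}P_N(\xi).$$

**Proof:** Put $z=-y/(1+y)$. Then $(1+y)^{-n}P_N(y)=\sum_{T\subseteq N}t(T)z^{n-|T|}$, which equals $t(N)$ at $y=0$. Each $T$ lies in exactly $n-|T|$ of the sets $N-i$. So the derivative in $y$ is
$$-(1+y)^{-2}\sum_{i\in N}\sum_{T\subseteq N-i}t(T)z^{n-1-|T|}=-(1+y)^{-n-1}\sum_{i\in N}P_{N-i}(y).$$
Integrate from $0$ to $\xi$. □

The terms of $P_S$ alternate in sign, and we control the cancellation with decision trees. A *query tree* for $S$ determines $t(T)$, for an unknown $T\subseteq S$, by questions of the form "is $i\in T$?". No question is repeated along a path. Suppose leaf $L$ has value $t_L$ and is reached after $\alpha_L$ answers "yes" and $\beta_L$ answers "no". Each agent not asked about contributes a factor $(1+y)+(-y)=1$, so
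$$P_S(y)=\sum_L t_L\,(1+y)^{\alpha_L}(-y)^{\beta_L}.\tag{4}$$
Exactly one leaf has $\beta_L=0$, and its value is $t(S)$. Every leaf satisfies $0\le t_L\le\kappa\,t(S)$.

### 4.2 A Guarantee for Any Number of Agents

**Theorem 2** *Suppose $\kappa<\infty$. Let $\xi=1/(4\kappa Q)$ and $\varepsilon=\exp(-n/(5\kappa Q))$. For every $n$, the rebate $\rho_\xi$ is feasible and individually rational, and its index is at least*
$$\max\Bigl\{1-2\varepsilon,\ \frac{n-Q}{3n}(1-\varepsilon)\Bigr\}.$$

**Proof:** We build a query tree for $S$ in phases. Let $A$ be the set of agents known to be absent, initially empty. In a phase, ask in turn about the members of $C(S\setminus A)$ not yet asked about. At the first "no", add that agent to $A$ and start a new phase. If there is no such answer, stop. Then $t(T)=t(S\setminus A)$ by Lemma 1.

Let $0\le y\le\xi$ and $u=(1+y)^Q-1$. By convexity of the exponential,
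$$u\le\frac{\exp(1/4)-1}{\kappa}<\frac{0.3}{\kappa}.$$
Give weight $1+y$ to a "yes" and weight $y$ to a "no". The ways in which a phase can end with "no" have total weight at most $\sum_{j=0}^{Q-1}(1+y)^jy=u$. The final phase has weight at most $1+u$. So the leaves with $\beta_L\ge1$ contribute to (4), in absolute value, at most
$$\kappa\,t(S)\,(1+u)\sum_{b\ge1}u^b\le\frac{0.3\cdot1.3}{0.7}\,t(S)\le0.6\,t(S).$$
The remaining leaf contributes between $t(S)$ and $1.3\,t(S)$. Therefore
$$\tfrac13\,t(S)\le P_S(y)\le2\,t(S).\tag{5}$$

By (3) and (5), the rebates are non-negative. Since $\ln(1+\xi)\ge\xi/(1+\xi)\ge1/(5\kappa Q)$, we have $(1+\xi)^{-n}\le\varepsilon$. By Lemma 3 and (5), the money retained lies between $0$ and $2\varepsilon\,t(N)$. This proves feasibility and the first bound.

For the second bound, Lemma 1 gives at least $n-Q$ agents $i$ with $t(N-i)=t(N)$. By (3) and (5), each receives at least $(1-\varepsilon)\,t(N)/(3n)$. □

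### 4.3 The Optimal Rate of Convergence

To reach the rate $2^{-n}$ we take $\xi=1$. This needs a tree with few answers "yes" on every path, which is constructed in Appendix A.2. Define
$$K=\begin{cases}p\,(\lfloor\log_2p\rfloor+2)&\text{if all valuations in }\mathcal D\text{ are submodular},\\(2^p-1)(\lfloor\log_2p\rfloor+2)&\text{otherwise.}\end{cases}$$

**Lemma 4** *Every profile has a query tree with $\alpha_L\le K$ at every leaf.*

**Theorem 3** *Suppose $\kappa<\infty$ and $n\ge24\kappa K$. Let $\delta=\kappa\,(6n/K)^K2^{-n}$. The rebate $\rho_1/(1+\delta)$ is feasible and individually rational, and its index is at least $1-2\delta$.*

**Proof:** We use the trees of Lemma 4.

*Step 1: feasibility and the index.* Distinct leaves have distinct sets of agents for whom the answer was "yes". So (4) gives
$$|P_N(1)|\le\kappa\,t(N)\,2^K\sum_{a\le K}\binom na\le\kappa\,t(N)\,(6n/K)^K.$$
By Lemma 3, $\sum_i\rho_1(N-i)$ lies between $(1-\delta)t(N)$ and $(1+\delta)t(N)$. After division by $1+\delta$, it lies between $(1-2\delta)t(N)$ and $t(N)$.

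*Step 2: individual rationality.* Fix $S$ with $|S|=n-1$. Let $0<y\le1$ and $\theta=\min\{y,3/4\}$. Then
$$\frac y\theta\le(1+y)^{1/2},\qquad\frac1{1-\theta}\le(1+y)^3.\tag{6}$$
Indeed, on $[0,3/4]$ the function $(1-y)(1+y)^3$ is log-concave and is at least $1$ at both endpoints. On $[3/4,1]$ we have $4y/3\le\sqrt{1+y}$ and $4\le(1+y)^3$.

Let each agent be absent independently with probability $\theta$. Leaf $L$ is reached with probability $\Pr(L)=(1-\theta)^{\alpha_L}\theta^{\beta_L}$. The leaves with $\beta_L\ge1$ have total probability at most $1-(1-\theta)^K\le Ky$. By (6) and $4K\le n/6$,
$$(1+y)^{\alpha_L}y^{\beta_L}\le(1+y)^{4K+n/2}\Pr(L)\le(1+y)^{2n/3}\Pr(L).$$
Hence (4) gives $P_S(y)\ge t(S)\bigl(1-\kappa Ky(1+y)^{2n/3}\bigr)$. Since
$$\int_0^\infty y(1+y)^{-n/3-1}\,dy=\frac9{n(n-3)},$$
we obtain
$$\rho_1(S)\ge t(S)\Bigl(\frac{1-2^{-n}}n-\frac{9\kappa K}{n(n-3)}\Bigr)\ge t(S)\Bigl(\frac1{2n}-\frac3{8(n-3)}\Bigr).$$
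This is non-negative because $n\ge12$. □

Next we bound the loss of every mechanism from below. For a function $F$ on $\mathbb Z_{\ge0}^q$, let $\Delta_jF(c)$ be the change in $F$ when $c_j$ increases by one. Write $\Delta F=\Delta_1\cdots\Delta_qF$ and $|c|=\sum_jc_j$.

**Lemma 5** *Let $w_1,\dots,w_q\in\mathcal D$, and let $F(c)$ be the efficient value when there are $c_j$ agents with valuation $w_j$ for each $j$. If $\Delta F(c)\ne0$ for some $c$ with $|c|\ge d$, then $1-e_n(\mathcal D)=\Omega(n^{d+1}2^{-n})$.*

**Proof:** Take a mechanism of index $e$, and a profile $N$ with $n_j\ge1$ agents of valuation $w_j$, where $\sum_jn_j=n$. For $T\subseteq N$, let $N_T$ be the profile in which the agents outside $T$ report zero instead. By (1), the money retained at $N_T$ is
$$\sum_{i\in N}\bigl[W(T-i)-r_i(N_T-i)\bigr]-(n-1)W(T).$$
It lies between $0$ and $(1-e)B$, where $B=p\max_jw_j(M)$. The $i$th bracket does not depend on whether $i\in T$, so it cancels in the alternating sum over $T$. Therefore
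$$2^n(1-e)B\ge(n-1)\Bigl|\sum_{T\subseteq N}(-1)^{|T|}W(T)\Bigr|.\tag{7}$$

Single out one agent of each type, and sum first over the membership of these $q$ agents in $T$. This gives
$$\sum_{T\subseteq N}(-1)^{|T|}W(T)=\sum_c(-1)^{q+|c|}\,\Delta F(c)\prod_j\binom{n_j-1}{c_j}.$$
There are at most $p$ winners, so $\Delta F(c)=0$ if some $c_j\ge p$. The right side is thus a fixed polynomial in $n_1,\dots,n_q$. Different vectors $c$ give different leading monomials, so its degree is at least $d$.

Its leading homogeneous part is non-zero at some point $x$ with positive coordinates summing to one. Choose $n_j=x_jn+O(1)$. The polynomial then has absolute value $\Omega(n^d)$, and (7) proves the lemma. □

For any non-zero valuation $w_1$, the lemma applies with $q=1$ and $c=0$. Together with Theorems 1 and 3, this proves our main result.

**Theorem 4 (Zero–One Law)** *For every domain $\mathcal D$, the following holds as $n\to\infty$.*

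1. *If revenue is not approximately monotone, then $e_n=O(1/n)$.*
2. *If revenue is approximately monotone, then $1-e_n=\Omega(n\,2^{-n})$ and $1-e_n=O(n^K2^{-n})$.*

## 5. Valuations that Allow Redistribution

The number $\kappa$ refers to whole markets. We now replace it by a quantity that can be read off each valuation.

**Definition 4 (Plateau Ratio)** *The plateau ratio $\Lambda(v)$ is the least $\Lambda\ge1$ such that*
$$v(M)-v(X)\le\Lambda\max_{a\notin X}v(a\mid X)\qquad\text{for all }X\subsetneq M.$$
*If there is none, $\Lambda(v)=\infty$. We put $\Lambda(\mathcal D)=\sup_{v\in\mathcal D}\Lambda(v)$.*

A large ratio means that at some bundle the agent lacks much value, yet no single object helps. The notion is related to the submodularity ratio of Das and Kempe (2011). Submodular valuations have $\Lambda\le p$. Complementarities are also allowed: for example, $v(X)=|X|^2$ has $\Lambda=p^2$.

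We compare the revenue with a quantity that is exactly monotone. Call $v_i(M)-v_i(X_i)$ the *shortfall* of agent $i$, and let
$$\nu(S)=\min_X\max_{i\in S}\bigl(v_i(M)-v_i(X_i)\bigr),$$
where $X$ ranges over the allocations for $S$, and $\nu(\emptyset)=0$. Restricting an allocation shows that $\nu(T)\le\nu(S)$ for $T\subseteq S$.

**Lemma 6** *Suppose $\Lambda=\Lambda(\mathcal D)<\infty$. For every profile $S$:*

1. *$t(S)\le Q\,\nu(S)$.*
2. *$\nu(S)\le\Lambda\,t(S)$. If the valuations are submodular, then $\nu(S)\le t(S)$.*
3. *$\nu(S-i)=\nu(S)$ for all but at most $p+1$ agents $i$.*

**Proof:** (1) Let $X$ attain $\nu=\nu(S)$. In an efficient allocation for $S-j$, each of the at most $p$ winners $i$ has value at most $v_i(X_i)+\nu$. Hence
$$W(S-j)\le\sum_{i\ne j}v_i(X_i)+p\nu\le W(S)-v_j(X_j)+p\nu.$$
So $t_j(S)\le W(S-j)-W(S)+v_j(M)\le(p+1)\nu$. At most $p$ agents pay.

(2) Assume $S\neq\emptyset$, and let $X$ be an efficient allocation that assigns every object. If $j$ leaves, its bundle can be handed to any $i\ne j$, so
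$$t_j(S)\ge v_i(X_i\cup X_j)-v_i(X_i).$$
Thus $t(S)\ge v_i(a\mid X_i)$ for every $a\notin X_i$, and the shortfall of $i$ is at most $\Lambda\,t(S)$. If $v_i$ is submodular, summing the inequality over $j\ne i$ gives $t(S)\ge v_i(M)-v_i(X_i)$.

(3) Assume $|S|>p+1$, and let $B$ consist of $p+1$ agents with the largest values $v_i(M)$. Every allocation leaves a member of $B$ with nothing, so $\nu(B)\ge v_k(M)$ for all $k\notin B$. An allocation attaining $\nu(B)$ therefore shows $\nu(S)\le\nu(B)$. By monotonicity, $\nu(S-i)=\nu(S)$ for $i\notin B$. □

**Theorem 5** *Let $\mathcal D$ be a domain and $\Lambda=\Lambda(\mathcal D)$.*

1. *If $\Lambda<\infty$, then $\kappa\le Q\Lambda$, and so $e_n\to1$. Moreover, $e_n\ge\frac{n-p-1}{nQ\Lambda}>0$ for every $n\ge p+2$. If the valuations are submodular, both bounds hold with $\Lambda$ replaced by $1$.*
2. *If $\mathcal D$ contains all single object valuations, then $\Lambda\le p^2\kappa$.*

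*Hence, on a domain containing all single object valuations, $e_n\to1$ if $\Lambda<\infty$, and $e_n\to0$ otherwise.*

**Proof:** (1) For $T\subseteq S$, Lemma 6 gives
$$t(T)\le Q\nu(T)\le Q\nu(S)\le Q\Lambda\,t(S).$$
Next consider the non-negative rebates $\nu(N-i)/(n\Lambda)$. Their sum is at most $\nu(N)/\Lambda\le t(N)$. It is at least $(n-p-1)\nu(N)/(n\Lambda)$, and $\nu(N)\ge t(N)/Q$. In the submodular case, use $\nu\le t$ instead.

(2) Assume $\kappa<\infty$ and fix $v\in\mathcal D$. For each object $a$, let $u_a$ be a single object valuation for $a$ with value greater than $v(M)$. In the profile $S_X=\{v\}\cup\{u_a:a\notin X\}$, agent $u_a$ wins $a$ and pays $v(a\mid X)$, while $v$ pays nothing. So
$$t(S_X)=\sum_{a\notin X}v(a\mid X).$$
If $X\subseteq Y$, then $S_Y\subseteq S_X$. For $b\notin Y$, it follows that
$$v(b\mid Y)\le t(S_Y)\le\kappa\,t(S_X)\le\kappa p\max_{a\notin X}v(a\mid X).$$
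Finally, $v(M)-v(X)$ is a sum of at most $p$ such marginal values. □

The plateau ratio also determines how many agents are needed.

**Corollary 2** *Let $p\ge2$, $n\ge p+2$ and $1\le\Lambda<\infty$. On the domain of all valuations with plateau ratio at most $\Lambda$, the index $e_n$ equals $\min\{1,n/\Lambda\}$ up to factors that depend only on $p$.*

**Proof:** For $n\ge2Q$, Theorems 2 and 5 give $e_n\ge\frac16\bigl(1-\exp(-n/(5Q^2\Lambda))\bigr)$. For $n<2Q$, Theorem 5 gives $e_n\ge1/(nQ\Lambda)\ge n/(4Q^3\Lambda)$.

For the upper bound we may assume $\Lambda\ge2$. Let $v(X)$ equal $0$, $1$ or $\Lambda$ according as $X$ contains none, one or both of objects $1$ and $2$. Its plateau ratio is $\Lambda$. Take $u_1,u_2$ as in the preceding proof, and $T=\{v,u_1\}$. Then $t(T)=\Lambda-1$ and $t(T+u_2)=2$. Lemma 2 gives $e_n\le2(n-2)/(\Lambda-1)\le4n/\Lambda$. □

## 6. Redistribution with Submodular Valuations

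For submodular valuations we can determine the polynomial factor in Theorem 4, up to a constant in its exponent.

**Theorem 6** *Let $\mathcal D$ be the domain of all submodular valuations on $p$ objects, so that $K=p(\lfloor\log_2p\rfloor+2)$.*

1. *$e_n>0$ if and only if $n\ge p+2$.*
2. *If $n\ge24QK$, then $1-e_n\le2Q\,(6n/K)^K\,2^{-n}$.*
3. *For fixed $p$, $1-e_n=\Omega\bigl(n^{(p\log_2p)/512}\,2^{-n}\bigr)$.*

The lower bound rests on a recursive construction. A *system* on a set $R$ of objects is a list $f_1,\dots,f_q$ of submodular functions on $2^R$ with $f_j(\emptyset)=0$. They need not be monotone or non-negative. Its *value* $G(c)$ is the largest total value of an allocation when there are $c_j$ agents of type $f_j$ for each $j$. Objects may be left unassigned, so $G$ is non-negative. It is also bounded. The following lemma is proved in Appendix A.3.

**Lemma 7** *For every $k\ge2$, there are a system on $4^k$ objects and a vector $c$ with $\Delta G(c)\ne0$ and $|c|\ge(k+58)4^{k-3}$.*

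**Proof of Theorem 6:** (1) Positivity for $n\ge p+2$ is in Theorem 5. If $n\le p+1$, let every agent want any one of the same $n-1$ objects, at value $1$. The revenue is $n-1>0$. It drops to zero if any one agent reports zero instead, so that agent's rebate must be zero. Hence $e_n=0$.

(2) Apply Theorem 3 with the bound $\kappa\le Q$ from Theorem 5.

(3) For $p<16$ the claim follows from Theorem 4. Otherwise let $k=\lfloor\log_4p\rfloor$, and take the system of Lemma 7 on a set $R\subseteq M$. For a sufficiently large $\pi$, the functions
$$w_0(X)=\pi|X\cap R|,\qquad w_j(X)=f_j(X\cap R)+\pi|X\cap R|$$
are submodular valuations. Let $F(c_0,c)$ be their efficient value, as in Lemma 5. An agent of type $w_0$ can take all the unassigned objects, so $F(1,\cdot)=\pi|R|+G(\cdot)$. At the vector $c$ of Lemma 7 we thus have $\Delta_1\cdots\Delta_qF(1,c)\ne0$.

If $\Delta_1\cdots\Delta_qF(0,c)\ne0$, apply Lemma 5 to $w_1,\dots,w_q$. Otherwise $\Delta_0\Delta_1\cdots\Delta_qF(0,c)\ne0$, and we apply it to $w_0,\dots,w_q$. In both cases
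$$1-e_n=\Omega(n^{|c|+1}2^{-n}).$$
Since $4^k>p/4$, we have $|c|\ge(p\log_2p)/512$. □

For large $p$, this loss exceeds (2) by a factor that grows with $n$. So the equality with the WCO index conjectured by Gujar and Narahari, which holds under unit demand, does not extend to submodular valuations.

Without submodularity, the exponent in Theorem 4 can indeed be exponential in $p$. Let $p$ be even. For each of the $q=\frac12\binom p{p/2}$ partitions of $M$ into two halves, let $w_j(X)=|X|+1$ if $X$ contains one of these halves, and $w_j(X)=|X|$ otherwise. Then $\Lambda(w_j)\le p+1$. Halves from different partitions intersect. So on $\{1,2\}^q$, the efficient value is $p+1$ at $(1,\dots,1)$ and $p+2$ elsewhere. Lemma 5 gives $1-e_n=\Omega(n^{q+1}2^{-n})$ on any domain containing these valuations.

## 7. Conclusion

We studied feasible, individually rational Groves mechanisms on domains of monotone valuations that contain the zero valuation.

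- The optimal index tends to one at rate $2^{-n}$, up to polynomial factors, if revenue is approximately monotone. Otherwise it tends to zero (Theorem 4).
- When the domain contains all single object valuations, the first case occurs exactly when the plateau ratio is bounded (Theorem 5).
- In the standard hierarchy, for $p\ge3$, the boundary falls between submodular and XOS valuations (Theorem 6 and Corollary 1).

We have not determined the exact index of the submodular domain for given $n$ and $p$, or the constant in the exponent $\Theta(p\log p)$. Our bounds bring that index close to one with $O(p^3\log p)$ agents, and it would be interesting to know how many are really needed.

## Appendix A. Some Proofs

### A.1 Proof of Lemma 1

Let $B$ be the set of winners of an efficient allocation for $S$. For each $i\in B$, let $B_i$ be the set of winners of an efficient allocation for $S-i$. The union $C(S)$ of these sets has at most $p+p^2$ members.

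Let $C(S)\subseteq T\subseteq S$. Then $W(T)=W(S)$, and $W(T-i)=W(S-i)$ for $i\in B$. Removing an agent outside $B$ changes neither $W(T)$ nor $W(S)$. By (1), $t(T)=t(S)$. □

### A.2 Proof of Lemma 4

Fix a profile $S$ and put $\ell=\lfloor\log_2p\rfloor+2$. For each non-empty bundle $Y$, list the agents of $S$ in decreasing order of $v_i(Y)$, breaking ties in a fixed way. In the submodular case, keep only the lists of the $p$ singletons.

*The tree.* Let $T\subseteq S$ be unknown. We run $\ell$ rounds. In each round, every list in turn picks its highest member of $T$ that no list has yet picked. A pick is found by going down the list and asking about new agents until the first "yes". So there are at most $K$ answers "yes".

If a list runs out, all agents have been asked about and $T$ is known. Otherwise let $C$ be the set of picked agents. We will show that
$$W(U)=W(U\cap C)\quad\text{for }U=T\text{ and for every }U=T-i.\tag{8}$$
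By (1), this gives $t(T)=t(C)$, so the answers determine $t(T)$.

*Step 1.* We claim that $U$ has an efficient allocation whose winners $j$ can be given distinct lists $Y_j$, such that every agent of $U$ above $j$ on list $Y_j$ is also a winner.

In the general case, choose an efficient allocation that minimizes the sum, over winners $j$, of the position of $j$ on the list of $X_j$. If a non-winner in $U$ were above $j$ on that list, handing $X_j$ to that agent would preserve efficiency and lower the sum. So we can take $Y_j=X_j$.

In the submodular case, minimize instead the sum, over assigned objects $a$, of the position of the holder of $a$ on the list of $\{a\}$. Suppose a non-winner $k\in U$ is above the holder $j$. Moving $a$ to $k$ changes the total value by
$$v_k(\{a\})-v_j(a\mid X_j-a)\ge v_k(\{a\})-v_j(\{a\})\ge0$$
and lowers the sum, a contradiction. So we can take $Y_j=\{a\}$ for any $a\in X_j$.

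*Step 2.* Let $m_s$ be the number of winners not picked in the first $s$ rounds. If $s\ge1$ and $j$ is such a winner, the pick of list $Y_j$ in round $s$ is above $j$ on that list. By Step 1, this pick is a winner or is the removed agent $i$. Different lists have different picks.

Hence $m_{s-1}\ge2m_s$ in every round, except possibly the one in which $i$ is picked. In that round we still have $m_{s-1}\ge m_s$. So $p\ge m_0\ge2^{\ell-1}m_\ell$. As $2^{\ell-1}>p$, we get $m_\ell=0$. All winners lie in $C$, which proves (8). □

### A.3 Proof of Lemma 7

For $k=2$, take the single function $f(X)=\min\{1,|X|\}$ on $16$ objects. Then $G(c)=\min\{c,16\}$, and $c=15$ works.

Let $k\ge3$, and suppose we have a system on $4^{k-1}$ objects with value $G$ and a vector $c$ as required. Put $h=4^{k-3}$ and
$$R=\{1,2,3,4\}\times\mathbb Z_h\times\{0,1\}^4.$$
The first coordinate splits $R$ into parts $R_1,\dots,R_4$, each of size $4^{k-1}$. We will put a copy of the old system on each part. We then add one new type, $h$ agents of which occupy exactly three of the parts.

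*Step 1: blocks.* For $s\in\{1,2,3,4\}$ and $j\in\mathbb Z_h$, define the *block*
$$A_{s,j}=\{(l,\,j-\sigma_s,\,\sigma):\ l\ne s,\ \sigma\in\{0,1\}^4\}.$$
Each block has $48$ objects. For fixed $s$, the $h$ blocks $A_{s,j}$ partition $R\setminus R_s$.

If $s\ne s'$, then $A_{s,j}$ meets both $A_{s',j}$ and $A_{s',j+1}$. A common object is $(l,j,\sigma)$, where $l\notin\{s,s'\}$, $\sigma_s=0$, and $\sigma_{s'}$ is $0$ or $1$ respectively. So any $h$ pairwise disjoint blocks use each index $j$ once and share the same $s$. Their union is therefore $R\setminus R_s$.

*Step 2: the new type.* Define the integer valued function
$$f(X)=96|X|-|X|^2+\mathbf 1[X\text{ is a block}].$$
For distinct $a,b\notin X$, at most one of $X$ and $X+a+b$ is a block. Hence
$$f(X+a+b)+f(X)-f(X+a)-f(X+b)\le-2+1<0,$$
and $f$ is submodular. We need two facts about allocations among agents of type $f$.

- The blocks are the only maximizers of $f$. So $h$ agents attain their largest total exactly when they hold disjoint blocks. They then leave exactly one part $R_s$ unassigned, and any of the four parts is possible.
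- We have $f(X)\le95|X|$, with equality for singletons. So $|R|$ agents attain their largest total only by taking all of $R$.

*Step 3: the new system.* Place a copy of the old system on each $R_l$, with its functions ignoring the objects outside $R_l$. Add the type $\omega f$, where $\omega>4\max G$. Write $G'(m,c^1,\dots,c^4)$ for the value of the new system, where $m$ counts the agents of the new type.

The old types together contribute less than $\omega$, and $f$ is integer valued. So every optimal allocation maximizes the total of the new agents. By Step 2,
$$G'(h,c^1,\dots,c^4)=\text{constant}+\max_lG(c^l),\qquad G'(|R|,c^1,\dots,c^4)=\text{constant}.\tag{9}$$

*Step 4: the mixed difference.* Let $\Delta'$ be the product of the difference operators of all the old types in the four copies. Let $\phi(\lambda)$ be the result of applying $\Delta$ to the indicator $\mathbf 1[G(\cdot)\le\lambda]$ and evaluating at $c$. Then
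$$\int_0^{\max G}\phi(\lambda)\,d\lambda=-\Delta G(c)\ne0.$$
Also,
$$\max_lG(c^l)=\int_0^{\max G}\Bigl(1-\prod_{l=1}^4\mathbf 1[G(c^l)\le\lambda]\Bigr)d\lambda.$$
With (9), these give
$$\Delta'G'(h,c,c,c,c)=-\int_0^{\max G}\phi(\lambda)^4\,d\lambda<0,\qquad\Delta'G'(|R|,c,c,c,c)=0.$$
So $\Delta'G'(m,c,c,c,c)$ changes between $m$ and $m+1$ for some $m\ge h$. The full mixed difference of $G'$ is therefore non-zero at $(m,c,c,c,c)$. The coordinates of this vector sum to at least
$$4^{k-3}+4(k+57)4^{k-4}=(k+58)4^{k-3}.$$
This completes the induction. □
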